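# A Resolution Limit for the Probability Hypothesis Density Filter

Claude

*Autonomous unpublished manuscript*

*Abstract*— The Probability Hypothesis Density (PHD) filter reports targets as peaks of an intensity function. This article asks whether the peaks approach the targets as data accumulate. Two stationary targets a distance $d>0$ apart are observed in Gaussian noise of standard deviation $\sigma$, without clutter or missed detections. The filter uses the correct model, no births, and a Gaussian mixture initial intensity. The Bayes multi-target filter then locates both targets for every $d$. It is shown that the PHD filter locates neither: its intensity at each true position decays exponentially. Moreover, the intensity collapses to a single point if and only if $d\le\sqrt2\,\sigma$. Just above this threshold it eventually has exactly two peaks, separated to leading order by $\frac12\sqrt{3(d^2-2\sigma^2)}$. The same threshold is established for moving targets followed with a random walk model at a high scan rate. Finally, for smooth identifiable sensors on compact spaces, with any constant detection probability and sufficiently light clutter, sufficiently tight clusters of stationary targets are shown to collapse.

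*Index Terms*— Multi-target Tracking, PHD Filter, Resolution, Track Coalescence, Log-concavity, Random Sets.

## I. INTRODUCTION

The PHD filter [1] replaces the multi-target posterior by an intensity function on the single-target state space. In the particle implementation of Vo, Singh and Doucet [2], the mass of this function estimates the number of targets and its peaks estimate their states. When discussing how many particles are needed to resolve the targets, those authors allow for limitations of the PHD filter itself, which they do not quantify. They also regard the underlying approximation as justified when false alarms and measurement noise are small. This raises a concrete question. With no false alarms, infinitely many particles and arbitrarily many scans, how close can two targets be before the filter sees only one peak?

The convergence results of [2], [3] do not answer this question, since they compare an implementation with the exact recursion. The stability results of [4] compare two solutions of that recursion. The closest earlier work concerns track coalescence, which was identified for probabilistic data association by Fitzgerald [5] and is analysed for several association-based trackers in [6]. Difficulties of the Gaussian mixture PHD filter with nearby targets have been observed in simulations and have motivated reweighting schemes [7]. Mahler [8, Ch. 16] compares the peaks of a fixed two-target Gaussian density with those of its intensity, and finds thresholds of $\sqrt2$ and $2$ standard deviations. Those thresholds are measured in the posterior spread, which shrinks as data accumulate. No resolution threshold for the PHD recursion itself appears to have been determined.

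This article establishes such a threshold for two targets and an ideal Gaussian sensor. It equals $\sqrt2$ standard deviations of a *single* measurement, and further scans do not reduce it. For stationary targets, the filter is also shown to be biased inwards at every separation, and the opening of the two peaks above the threshold is computed. These statements hold even if the initial intensity consists of two narrow peaks at the true positions. They concern the exact recursion, so increasing the number of particles does not remove the effect.

Some ingredients come from neighbouring subjects. The PHD update is related to one step of an expectation-maximisation (EM) algorithm [9]. It also resembles Newton's predictive recursion, which is consistent under regularity conditions when its step sizes decrease suitably [10]. Here the step size does not decrease. The scalar map in Section III-B is of the type that governs EM for two Gaussians [11], and the threshold resembles cluster splitting in deterministic annealing [12].

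Section II describes the model and rewrites the update. Section III presents the results for two stationary targets. Section IV treats moving targets and general sensors, and Section V lists what remains open. The proofs are given in Appendices A to D.

## II. THE PHD RECURSION FOR TWO TARGETS

The model is set out in subsection II-A, and the Bayes filter is examined in subsection II-B. Subsection II-C derives the inequalities on which the analysis rests.

### A. Model

Throughout, targets survive with probability one, and there are no births or spawning. Let $D_k^-$ and $D_k$ be the predicted and updated intensities at scan $k$, and let $\eta_k^-$ and $\eta_k$ be their normalisations to unit mass. For a measurement set $Z_k$, likelihood $g$, detection probability $P_D$ and clutter intensity $\kappa$, the update is [1], [2]

$$
D_k(x)=\Big[1-P_D+\sum_{z\in Z_k}\frac{P_D\,g(z|x)}{\kappa(z)+P_D\int g(z|\xi)D_k^-(\xi)\,d\xi}\Big]D_k^-(x). \tag{1}
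$$

Except in subsection IV-B, there are two targets $\theta_1,\theta_2\in\mathbf R^n$, and

$$P_D=1,\qquad \kappa=0,\qquad g(z|x)=\mathcal N(z;x,\sigma^2I).$$

Measurement errors are independent. Prediction is convolution with $\mathcal N(0,qI)$, with $q=0$ for stationary targets. The initial intensity $D_0$ is any finite Gaussian mixture whose components have a common covariance $p_0I$, $p_0>0$.

Lengths are measured in units of $\sigma$, and $\delta=|\theta_1-\theta_2|$. For stationary targets we assume $\delta>0$ and place the origin at the midpoint. Thus $\theta_{1,2}=\pm a$, where $a=\alpha\mathbf e$, $\alpha=\delta/2$ and $\mathbf e$ is a unit vector. If $z_j$ is the measurement of target $j$ in a scan, then

$$v=\tfrac12(z_1+z_2)\sim\mathcal N(0,\tfrac12I),\qquad u=\tfrac12(z_1-z_2)\sim\mathcal N(a,\tfrac12I)$$

are independent. The filter does not know the labels $j$.

We write $m(\nu)$ and $\mathrm{var}(\nu)$ for the mean and the trace of the covariance of a probability measure $\nu$. Time averages are denoted by $\langle X\rangle_k=k^{-1}\sum_{t=1}^kX_t$. Expectation given the scans before $t$ is denoted by $\mathbf E_t$. Constants $C$ may change from line to line.

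### B. The Bayes filter

Start the Bayes multi-target filter from the Poisson prior with intensity $D_0$. After one scan it knows that there are two targets. The likelihood of the pair $\{c+h,c-h\}$ is proportional to $e^{-|v-c|^2-|h|^2}\cosh(2u\cdot h)$. For stationary targets, the average log-likelihood therefore converges almost surely, up to a constant, to

$$-|c|^2-|h|^2+\mathbf E\log\cosh(2u\cdot h).$$

The convergence is locally uniform, with uniform quadratic decay at infinity. By Gibbs' inequality the limit is maximal only at $c=0$, $h=\pm a$. Hence the posterior concentrates at the true pair for every $\delta>0$.

### C. The update in logarithmic form

For a probability measure $\nu$, define

$$\Lambda(z)=\log\int e^{x\cdot z-|x|^2/2}\,\nu(dx),\qquad A=\frac{\Lambda(z_1)+\Lambda(z_2)}2,\qquad s=\frac{\Lambda(z_1)-\Lambda(z_2)}2,$$

and

$$f(x)=-A+v\cdot x-\tfrac12|x|^2+\log\cosh(u\cdot x-s).\tag{2}$$

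A subscript $k$ indicates that $\nu=\eta_k^-$ and that scan $k$ is used. Then (1) reads $D_k=2\eta_k$ with $\eta_k=e^{f_k}\eta_k^-$.

Note that $\nabla\Lambda(z)$ is the mean of the single-target Bayes update of $\nu$ by $z$. Moreover, $s=u\cdot\mu$, where $\mu$ is the average of $\nabla\Lambda$ over the segment from $z_2$ to $z_1$.

The past enters the shape of $f$ only through the scalar $s$. Whatever its value,

$$\nabla^2f(x)\preceq uu^T-I,\tag{3}$$

$$h\cdot[\nabla f(x+h)-\nabla f(x-h)]\le2\big[(u\cdot h)\tanh(u\cdot h)-|h|^2\big],\tag{4}$$

$$\tfrac12[f(h)+f(-h)]\ge-A+\log\cosh(u\cdot h)-\tfrac12|h|^2.\tag{5}$$

These follow, respectively, from

- $(\log\cosh)''\le1$;
- $\tanh(y+b)-\tanh(y-b)\le2\tanh b$ for $b\ge0$;
- $\cosh(y+s)\cosh(y-s)\ge\cosh^2y$.

Each component of the Gaussian mixture undergoes a Kalman update [13]. So $\eta_k$ is the law of $Y+\sqrt{p_k}\,\xi$, where $\xi$ is standard normal and independent of $Y$, $|Y|\le R_k$, and

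$$p_k=\frac{p_{k-1}+q}{1+p_{k-1}+q},\qquad R_k=(1-p_k)R_{k-1}+p_k(|u_k|+|v_k|).\tag{6}$$

**Lemma 1.** *Let $\nu$ be the law of $Y+\sqrt p\,\xi$ with $|Y|\le R$ and $p\le1$, and put $m=m(\nu)$. Let $z\sim\mathcal N(\theta,I)$ with $|\theta|\le R$. Then $|\nabla\Lambda(z)|\le R+|z|$ and, with $C=C(R,n)$,*

$$|\Lambda(z)|\le C(1+|z|^2),\qquad \mathbf E|\Lambda(z)|\le C(|m|+\mathrm{var}\,\nu),$$

$$\mathbf E\Lambda(z)\le m\cdot\theta-\tfrac12|m|^2+C\,\mathrm{var}\,\nu .$$

*Proof:* The vector $\nabla\Lambda(z)$ is an average of the points $(Y+pz)/(1+p)$. Jensen's inequality gives $\Lambda(z)\ge m\cdot z-\frac12(|m|^2+\mathrm{var}\,\nu)$, and $\Lambda(0)\le0$. This proves the two pointwise bounds. Centring at $m$ and applying Jensen's inequality in $z$ gives

$$\mathbf E\Lambda(z)\le m\cdot\theta-\tfrac12|m|^2+\log\int e^{(x-m)\cdot w}\nu(dx),\qquad w=\theta-m .$$

By Taylor's formula for the bounded variable $Y-m$, the last term is at most $\frac12|w|^2e^{2R|w|}\mathrm{var}\,\nu$. The bound on $\mathbf E|\Lambda|$ follows by combining this upper bound with the lower bound. ∎

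## III. RESOLUTION OF STATIONARY TARGETS

This section gives the threshold, the bias at every separation, and the behaviour just above the threshold. Throughout, $q=0$.

### A. The threshold

Define

$$\lambda(x)=\mathbf E\log\cosh(u\cdot x)-\tfrac12|x|^2 .$$

**Proposition 1.** *The following statements hold almost surely.*

*(a) If $\delta\le\sqrt2$, then $\int|x|^2\eta_k(dx)\to0$. Moreover, $k^{-1}\log D_k\to\lambda$ locally uniformly, and $\lambda<0$ except at the midpoint.*

*(b) If $\delta<\sqrt2$, then $D_k$ is strictly log-concave for all large $k$, and therefore has exactly one peak. Moreover,*

$$k\,\mathrm{Cov}(\eta_k)\to(\tfrac12I-aa^T)^{-1}.$$

*(c) If $\delta>\sqrt2$, then $\liminf_k\langle\mathrm{var}\,\eta\rangle_k\ge c$ for a deterministic $c>0$.*

The proof is in Appendix A. The mechanism is visible in (3). Each scan sharpens the log-intensity by $I$, and the ambiguity between the two measurements flattens it by at most $uu^T$, whose mean is $aa^T+\frac12I$. The noise contributes only $\frac12I$ here, because the common displacement $v$ of the measurements moves the intensity without spreading it. Sharpening wins when $|a|^2<\frac12$.

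Below the threshold, the filter counts two targets correctly and places both, with vanishing spread, where there is none.

*Remark:* The same conclusions hold for the cardinalised PHD filter [8]. With $P_D=1$ and $\kappa=0$, an i.i.d. cluster prior conditioned on two measurements consists of two independent targets with law $\eta_k^-$. Its updated intensity is again (1).

### B. Inward bias

Let $U=\mathbf e\cdot u\sim\mathcal N(\alpha,\frac12)$ and

$$T(b)=\mathbf E[U\tanh(bU)],\qquad b\ge0 .$$

Let $b^*$ be the largest root of $T(b)=b$, and put $r^*=T(2b^*)$.

The function $T$ is bounded, increasing and strictly concave, with $T(0)=0$ and $T'(0)=\alpha^2+\frac12$. Hence $T(b)<b$ for $b>b^*$, and $b^*=0$ exactly when $\delta\le\sqrt2$. Concavity also gives $r^*\le2b^*$.

Given $|U|$, the sign of $U$ has mean $\tanh(2\alpha|U|)$, so $T(2\alpha)=\alpha$. It follows that $T(\alpha)<\alpha$, and therefore

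$$b^*<\alpha,\qquad r^*<\alpha .$$

**Proposition 2.** *For every $\delta>0$, the following statements hold almost surely.*

*(a) The diameter of the set of critical points of $D_k$ has upper limit at most $2b^*<\delta$.*

*(b) Outside any neighbourhood of the segment $I^*=\{r\mathbf e:|r|\le r^*\}$, both the supremum and the integral of $D_k$ decay exponentially in $k$. In particular, so do $D_k(\theta_1)$ and $D_k(\theta_2)$.*

The proof is in Appendix A. The Bayes filter's half-separation solves $b=T(2b)$, which has the true value as a root. The half-separation of the PHD peaks obeys $b\le T(b)$ in the limit. In effect, the PHD filter uses at most half of the correct association log-odds.

### C. The opening of the peaks

The bound $b^*$ is not attained near the threshold, because mass keeps moving between the peaks. The next result accounts for this.

**Proposition 3.** *Put $\epsilon=(\delta^2-2)/4$ and $b=\sqrt{3\epsilon/4}$. There are absolute constants $\epsilon_0,C>0$ such that the following holds almost surely when $0<\epsilon<\epsilon_0$. For all large $k$, $D_k$ has exactly two local maxima $x_k^\pm$, and*

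$$|x_k^\pm\mp b\,\mathbf e|\le C\epsilon^{3/4}.$$

*Moreover, the mass $w_k=\int_{x\cdot\mathbf e>0}D_k(x)\,dx$ satisfies*

$$\limsup_k\big|\langle(w-1)^2\rangle_k-\tfrac15\big|\le C\epsilon^{1/4}.$$

The proof is in Appendix B. The reported separation is thus $\frac12\sqrt{3(\delta^2-2)}$ to leading order. The mass of each peak does not settle at one, but fluctuates about it with mean square close to $\frac15$.

## IV. MOVING TARGETS AND GENERAL SENSORS

Subsection IV-A shows that the threshold persists with small process noise. Subsection IV-B shows that collapse does not depend on Gaussian noise, perfect detection or the number of targets.

### A. Moving targets

Let $\theta_1,\theta_2:[0,1]\to\mathbf R^n$ be continuous paths with separation $\delta(\tau)$ and midpoint $c(\tau)$. Scan $t$ is taken at time $t/N$, and the filter uses $q=q_0/N$ for a fixed $q_0>0$. For $\tau\in(0,1]$, call the last $\lfloor N^{3/4}\rfloor$ scans up to time $\tau$ *the window*. Its duration tends to zero as $N\to\infty$.

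**Proposition 4.** *Fix $\tau\in(0,1]$ and let $N\to\infty$.*

*(a) If $\delta(\tau)<\sqrt2$, there is a $C$ such that, with probability tending to one, every $D_t$ in the window is strictly log-concave with $\mathrm{var}\,\eta_t\le CN^{-1/2}$. The window average of $|m(\eta_t)-c(\tau)|^2$ tends to zero in probability.*

*(b) If $\delta(\tau)>\sqrt2$, there is a $c_0>0$ such that the window average of $\mathrm{var}\,\eta_t$ exceeds $c_0$ with probability tending to one.*

The proof is in Appendix C. Nothing is assumed about the earlier separation, so part (a) covers targets that approach each other from far apart. By conditioning on the paths, the result applies to independent Brownian targets, for which the filter's motion model is correct.

*Remark:* Eventual log-concavity also holds for two targets with a common unknown constant velocity, no process noise and $\delta<\sqrt2$. Take initial position and velocity as the state, with a Gaussian mixture prior of common covariance, and put $H_t=[I\ \ tI]$. By (3), the negative Hessian of the log-intensity is at least $\sum_{t\le k}H_t^T(I-u_tu_t^T)H_t-CI$. After scaling on both sides by $\mathrm{diag}(k^{-1/2}I,k^{-3/2}I)$, this converges almost surely to the positive definite matrix

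$$\begin{bmatrix}1&1/2\\1/2&1/3\end{bmatrix}\otimes(\tfrac12I-aa^T).$$

### B. General sensors

Let the state space $E_s\subset\mathbf R^n$ be a compact convex body, and let the observation space $E_o$ be a compact subset of a Euclidean space. Suppose that the density $g(z|x)$ is bounded above and away from zero, with uniformly bounded $x$-derivatives up to order three.

Fix an interior point $x_0$ of $E_s$. Suppose that the Fisher information $\mathcal I$ at $x_0$ is nonsingular, and that $g(\cdot|x)$ and $g(\cdot|x_0)$ define different distributions for $x\ne x_0$. Let $D_0$ be positive and $C^2$ on $E_s$.

**Proposition 5.** *Fix $M\ge2$ and a constant $P_D\in(0,1]$. There are $r_0,r>0$ with the following property. Suppose that $M$ stationary targets lie within $r$ of $x_0$ and are detected independently, and that the clutter is Poisson with $\sup\kappa\le r^2$. Then, almost surely, the solution of (1) with $D_k^-=D_{k-1}$ satisfies:*

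- *$D_k$ is strictly log-concave on the ball $B(x_0,r_0)$ for all large $k$;*
- *the $\eta_k$-mass outside this ball decays exponentially;*
- *$\mathrm{var}\,\eta_k=O(1/k)$.*

The proof is in Appendix D. The radius $r$ depends on the sensor, $M$ and $P_D$, and is not claimed to be sharp.

## V. CONCLUSION

For two stationary targets and an ideal Gaussian sensor, the PHD recursion merges the targets exactly when their separation is at most $\sqrt2\,\sigma$, and is biased inwards at every separation. The Bayes filter has neither defect, so both arise from the first-moment approximation.

Several questions remain. Far above the threshold, Proposition 2 confines the intensity but does not show that its peaks converge. The sharp threshold with missed detections, or with more than two targets, is not determined here. Birth intensities and heavy clutter are not covered.

## VI. APPENDIX A (PROOF OF PROPOSITIONS 1 AND 2)

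Put $V_k=k^{-1}\log\eta_k=k^{-1}\log\eta_0+\langle f\rangle_k$. Let $F(x,\nu)=\mathbf Ef(x)$ be the mean of (2) over one scan with prior $\nu$. Three facts hold on a single event of probability one.

**(F1) Compactness.** All derivatives of positive order of $\log\cosh$ and of $\log\eta_0+|x|^2/(2p_0)$ are bounded. By the strong law, each derivative of positive order of

$$V_k(x)+\tfrac12\big(1+(kp_0)^{-1}\big)|x|^2$$

is therefore bounded uniformly in $x$ and $k$. Since $\int e^{kV_k}=1$, it follows that $\max V_k\to0$. It also follows that $(V_k)$ is relatively compact for locally uniform convergence of all derivatives, and that its critical points stay in a bounded set.

Let $\mathcal V$ be the set of limit points. Each $V\in\mathcal V$ has maximum zero. The union $K$ of their zero sets is compact.

**(F2) Concentration.** By (F1) and the uniform quadratic decay of $V_k$, the supremum and all moments of $\eta_k$ outside a neighbourhood of $K$ decay exponentially. Along a subsequence with $V_k\to V$, the same holds with $\{V=0\}$ in place of $K$. Along that subsequence, the posterior means $\nabla\Lambda_{k+1}(z)$ approach the convex hull of $\{V=0\}$, locally uniformly in $z$.

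**(F3) Averaging.** By (6), $R_k\to\mathbf E(|u|+|v|)$. Lemma 1 and the martingale strong law give $\langle A_t-\mathbf E_tA_t\rangle_k\to0$ and

$$V_k-\langle F(\cdot,\eta_{t-1})\rangle_k\to0 .$$

The latter holds first on a countable dense set. By equicontinuity, it then holds locally uniformly with all derivatives.

**Lemma A.1:** *Let $(x_t)$ be bounded and $y_k-\langle x\rangle_k\to0$. Suppose that, for all $t\ge t_0$, $y_{t-1}>\beta$ implies $x_t\le\beta$. Then $\limsup y_k\le\beta$.*

*Proof:* Write $ky_k=\sum_{t\le k}x_t+\rho_k$, with $\rho_k=o(k)$. Let $j$ be the last index in $[t_0,k]$ with $y_j\le\beta$, or $j=t_0$ if there is none. Then

$$ky_k\le\beta j+\beta(k-j)+O(1)+2\max_{i\le k}|\rho_i|.\qquad∎$$

*Proof of Proposition 2:* The proof has three steps.

*Step 1: the diameter.* For any unit vector $\mathbf e'$, $|u\cdot\mathbf e'|$ is stochastically smaller than $|U|$. Averaging (4) therefore gives, for every $V\in\mathcal V$,

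$$h\cdot[\nabla V(x+h)-\nabla V(x-h)]\le2|h|\,[T(|h|)-|h|].\tag{7}$$

The right side is negative for $|h|>b^*$. So critical points of $V$ are at most $2b^*$ apart, and (a) follows from (F1).

*Step 2: $K$ lies on the line $\mathbf R\mathbf e$.* Let $\mathbf e'\perp\mathbf e$ be a unit vector, and suppose that $\rho=\max_{x\in K}|\mathbf e'\cdot x|>0$. Changing the sign of $\mathbf e'$ if necessary, choose $x$ and $V=\lim V_{k_i}$ with $V(x)=0$ and $\mathbf e'\cdot x=\rho$.

Put $\vartheta_t=\tanh(u_t\cdot x-s_t)$. At fixed $v_t$ we have $\nabla_us_t=\frac12[\nabla\Lambda_t(z_{t,1})+\nabla\Lambda_t(z_{t,2})]$. Gaussian integration by parts in $\mathbf e'\cdot u_t\sim\mathcal N(0,\frac12)$ gives

$$
\mathbf e'\cdot\nabla F(x,\eta_{t-1})=-\rho+\tfrac12\mathbf E_t\big[(1-\vartheta_t^2)(\rho-\mathbf e'\cdot\nabla_us_t)\big]\le-\rho\,\mathbf E_t\vartheta_t^2+o(1).
$$

The inequality uses (F2), with Lemma 1 for domination. Since $\nabla V(x)=0$, (F3) forces $\langle\mathbf E_t\vartheta_t^2\rangle_{k_i}\to0$. But $\nabla V(x)=0$ also says that $x=\lim\langle\mathbf E_t[u_t\vartheta_t]\rangle_{k_i}$. The Cauchy–Schwarz inequality then gives $x=0$, a contradiction.

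*Step 3: $K\subseteq I^*$.* Fix $r>r^*$. Consider a subsequence along which $V_{t-1}\to V$ with $\mathbf e\cdot\nabla V(r\mathbf e)\ge0$. By (7), $\mathbf e\cdot\nabla V(y\mathbf e)>0$ for all $y<r-2b^*$. By Step 2, every zero of $V$ therefore has the form $y\mathbf e$ with $y\ge r-2b^*$.

Recall that $s_t=u_t\cdot\mu_t$, where $\mu_t$ is an average of posterior means. Along the subsequence, (F2) and dominated convergence give

$$
\mathbf e\cdot\nabla F(r\mathbf e,\eta_{t-1})=-r+\mathbf E_t[U\tanh(Ur-s_t)]\le-r+T(2b^*)+o(1).
$$

The limit of this bound is $r^*-r<0$. By compactness, there is a $\beta<0$ such that, for all large $t$,

$$\mathbf e\cdot\nabla V_{t-1}(r\mathbf e)>\beta\quad\Longrightarrow\quad\mathbf e\cdot\nabla F(r\mathbf e,\eta_{t-1})\le\beta .$$

Indeed, otherwise both quantities would exceed $-1/i$ along some sequence $t_i\to\infty$.

Lemma A.1 and (F3) now give $\mathbf e\cdot\nabla V(r\mathbf e)\le\beta$ for every $V\in\mathcal V$. Hence $r\mathbf e\notin K$. The same argument applies to $-r\mathbf e$, and (b) follows from (F2). ∎

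*Proof of Proposition 1:* (a) Here $r^*=0$, so $K=\{0\}$ and $\int|x|^2\eta_k(dx)\to0$. Lemma 1 gives $\mathbf E_t(|A_t|+|s_t|)\to0$. Hence $F(\cdot,\eta_{t-1})\to\lambda$, and $V_k\to\lambda$ with all derivatives. The sign of $\lambda$ follows from $\log\cosh y<y^2/2$ for $y\neq0$ and $\mathbf Euu^T\preceq I$.

(b) By (3), uniformly in $x$,

$$\nabla^2V_k\preceq\langle uu^T\rangle_k-I+O(1/k)I\longrightarrow aa^T-\tfrac12I\prec0 .$$

So $V_k$ is eventually uniformly concave, and its maximiser $x_k$ tends to $0$. The functions $\exp k[V_k(x_k+y/\sqrt k)-V_k(x_k)]$ are dominated by a fixed Gaussian and converge to $\exp(\frac12y^T\nabla^2\lambda(0)y)$. Since $\nabla^2\lambda(0)=aa^T-\frac12I$, the covariance limit follows.

(c) We have $\lambda(0)=0$, $\nabla\lambda(0)=0$ and $\mathbf e^T\nabla^2\lambda(0)\mathbf e>0$. Choose $h$ with $\lambda(h)>0$. Lemma 1 gives $\mathbf E_tA_t\le C\,\mathrm{var}\,\eta_{t-1}$ for large $t$, and $C$ is deterministic because $R_t$ has a deterministic limit. Averaging (5) and using $\limsup V_k(\pm h)\le0$ yields $\lambda(h)\le C\liminf\langle\mathrm{var}\,\eta\rangle_k$. ∎

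## VII. APPENDIX B (PROOF OF PROPOSITION 3)

Here $\epsilon$ is small and fixed, $O(\cdot)$ has absolute constants, and the estimates hold for all sufficiently large $k$. We have $\mathbf EU^2=1+\epsilon$ and $\mathbf EU^4=\frac52+O(\epsilon)$.

Expanding $T$ gives $T(2\sqrt\epsilon)<2\sqrt\epsilon$. Thus $b^*<2\sqrt\epsilon$ and $r^*<4\sqrt\epsilon$. By Proposition 2, all critical points of $V_k$ eventually lie within $9\sqrt\epsilon$ of the origin.

*Step 1: reduction to the line.* Let $\nu_t$ be the image of $\eta_{t-1}$ under projection onto $I^*$. By Proposition 2(b) and Lemma 1, $\nu_t$ may replace $\eta_{t-1}$ in (F3).

Write $x=r\mathbf e+y$ with $y\perp\mathbf e$. Each $F(\cdot,\nu_t)$ is even in $y$, so each $V\in\mathcal V$ is even in $y$. By (3), $V_k$ is eventually uniformly concave in $y$. By the implicit function theorem, its maximiser in $y$ is a smooth function of $r$ that tends to zero with all derivatives.

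The critical points and local maxima of $V_k$ therefore correspond to those of $\phi_k(r)=\max_yV_k(r\mathbf e+y)$. Writing $F_t(r)=F(r\mathbf e,\nu_t)$, we have $\phi_k-\langle F\rangle_k\to0$ with all derivatives. From now on $|r|\le9\sqrt\epsilon$.

*Step 2: expansions.* Let $m_t$ and $S_t$ be the first and second moments of $\nu_t$ on the line. The cumulant expansion of $\Lambda$, for the component $z$ along $\mathbf e$, is

$$\Lambda(z)=m_tz+\tfrac12(S_t-m_t^2)z^2-\tfrac12S_t+O\big(\epsilon^{3/2}(1+|z|)^3\big).$$

Consequently $\mathbf E_tA=\frac14S_t-\frac34m_t^2+O(\epsilon^{3/2})$, and $s=m_tU+O(\epsilon)$ in each fixed $L^j$ norm. Substitution in (2) gives

$$F_t(0)=\tfrac14(5m_t^2-S_t)+O(\epsilon^{3/2}),\qquad F_t'(0)=-m_t+O(\epsilon),\tag{8}$$

$$F_t''(r)=\epsilon-\tfrac52(r-m_t)^2+O(\epsilon^{3/2}),\qquad F_t''''(r)=-5+O(\epsilon).\tag{9}$$

In particular, $\phi_k''=O(\epsilon)$. At its maximiser, $\phi_k=o(1)$ and $\phi_k'=0$. Hence $\phi_k(0)=O(\epsilon^2)$ and $\phi_k'(0)=O(\epsilon^{3/2})$. Averaging (8) yields

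$$\langle m\rangle_k=O(\epsilon),\qquad 5\langle m^2\rangle_k=\langle S\rangle_k+O(\epsilon^{3/2}).\tag{10}$$

Averaging (9), using (10) and integrating in $r$ gives

$$\phi_k'(r)=\phi_k'(0)+\tfrac56r(\beta_k-r^2)+O(\epsilon^2),\qquad\beta_k=\tfrac65\epsilon-\tfrac35\langle S\rangle_k.\tag{11}$$

*Step 3: the constant term.* Let $L$ be a large absolute constant, and suppose that $\phi_{t-1}'(0)>L\epsilon^2$. By (11),

$$\phi_{t-1}(r)-\phi_{t-1}(-r)\ge L\epsilon^2r\qquad(r>0).$$

Also $\phi_{t-1}'(r)\ge L\epsilon^2-C\epsilon|r|$. Any limit of such functions therefore has all its maximisers in $r\ge L\epsilon/C$. By (F2), $m_t\ge L\epsilon/C-o(1)$ at these times, and (8) gives $F_t'(0)<0$ if $L$ is large enough.

Lemma A.1 now shows that $\limsup\phi_k'(0)\le L\epsilon^2$. The lower bound is symmetric, so $\phi_k'(0)=O(\epsilon^2)$.

*Step 4: the fixed point.* Integrating (11) gives

$$\phi_k(r)=\text{const}-\tfrac5{24}(r^2-\beta_k)^2+O(\epsilon^{5/2}).$$

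The measure $\eta_k$ concentrates where $\phi_k\ge-\epsilon^{5/2}$. Since $\max\phi_k=o(1)$, every such point satisfies $r^2=(\beta_k)_++O(\epsilon^{5/4})$. Thus

$$S_{k+1}=\big(\tfrac65\epsilon-\tfrac35\langle S\rangle_k\big)_++O(\epsilon^{5/4}).$$

The map $S\mapsto(\frac65\epsilon-\frac35S)_+$ has Lipschitz constant $\frac35$ and fixed point $b^2=\frac34\epsilon$. So $\Delta=\limsup|S_k-b^2|$ satisfies $\Delta\le\frac35\Delta+O(\epsilon^{5/4})$. Hence $S_k$ and $\beta_k$ both equal $b^2+O(\epsilon^{5/4})$, and

$$\phi_k'(r)=\tfrac56r(b^2-r^2)+O(\epsilon^{7/4}).$$

This derivative changes sign from positive to negative within $C\epsilon^{3/4}$ of each of $\pm b$, and has another zero between them. By (9), $\phi_k''''<0$, so $\phi_k'$ has at most three zeros. There are therefore exactly two local maxima, at the stated positions.

Finally, $\eta_k$ concentrates within $O(\epsilon^{3/4})$ of $\pm b\mathbf e$, so $m_{k+1}=b(w_k-1)+O(\epsilon^{3/4})$. Substitution in (10) proves the last assertion. ∎

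## VIII. APPENDIX C (PROOF OF PROPOSITION 4)

Call a density $e^{-H}$ *$J$-log-concave* if $\nabla^2H\succeq J\succ0$. Two known results are used.

**(L1)** [14] A $J$-log-concave density has covariance at most $J^{-1}$. Its convolution with $\mathcal N(0,qI)$ is $(J^{-1}+qI)^{-1}$-log-concave.

**(L2)** [15, Prop. 1.1] If $\pi$ is $jI$-log-concave and $\pi'\propto e^\psi\pi$ with $\psi$ $B$-Lipschitz, then $\pi$ and $\pi'$ can be coupled at distance at most $B/j$ almost surely.

The use of (L2) to contract a log-Lipschitz perturbation follows [15], [16].

Put $k=\lfloor\tau N\rfloor$, $\ell=\lfloor N^{3/4}\rfloor$ and $t_0=k-2\ell$. Place the origin at $c(\tau)$, and define $\lambda$ using the target positions at time $\tau$.

*Step 1: a priori bounds.* The recursion for $p_t$ in (6) has a fixed point $p_*\sim\sqrt q$, and $|p_t-p_*|\le|p_{t-1}-p_*|/(1+p_*)$. So $p_t\sim\sqrt q$ uniformly for $k/4\le t\le k$.

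For $t_0\le t\le k$, $R_t$ is therefore a convex combination, with deterministic weights $O(\sqrt q)$, of $R_0$ and independent variables with uniformly bounded fourth moments. Its fourth central moment is $O(q)$. A union bound gives a constant $R$ such that $\max_{t_0\le t\le k}R_t\le R$ with probability $1-O(\ell q)\to1$. We work on this event.

*Step 2: log-concavity.* Suppose that $\delta(\tau)<\sqrt2$. By continuity of the paths, there is a $\gamma\in(0,1)$ such that $I-\mathbf Eu_tu_t^T\succeq\gamma I$ for $t_0\le t\le k$ and large $N$. Put

$$j=\tfrac12\sqrt{\gamma/q},\qquad J_t=jI+\sum_{i=t_0+1}^t(\mathbf Eu_iu_i^T-u_iu_i^T).$$

By Kolmogorov's maximal inequality, $\frac12jI\preceq J_t\preceq\frac32jI$ throughout this range with probability $1-O(\ell q)$.

On this event, we show by induction that $\eta_t\propto e^{\psi_t}\pi_t$, where $\pi_t$ is $J_t$-log-concave and $\psi_t$ is Lipschitz with constant

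$$B_t=\frac R{p_{t_0}}\,(1+qj/2)^{-(t-t_0)} .$$

At $t_0$ this follows from the mixture representation, with $\pi_{t_0}=\mathcal N(0,p_{t_0}I)$.

For the induction step, let $\pi_t\propto e^{f_t}(\pi_{t-1}*\mathcal N(0,qI))$. By (L1) and (3), its negative log-Hessian is at least

$$(J_{t-1}^{-1}+qI)^{-1}+I-u_tu_t^T\succeq J_{t-1}-qJ_{t-1}^2+I-u_tu_t^T\succeq J_t ,$$

since $qJ_{t-1}^2\preceq\gamma I$. The new perturbation is

$$\psi_t(x)=\log\int e^{\psi_{t-1}}d\pi^x,\qquad\pi^x(\xi)\propto\pi_{t-1}(\xi)\,e^{-|x-\xi|^2/(2q)} .$$

The density $\pi^x$ is $(j/2+1/q)I$-log-concave, and $\log(\pi^{x'}/\pi^x)$ is affine with slope $|x-x'|/q$. By (L2), the two laws can be coupled within $|x-x'|/(1+qj/2)$. This gives the constant $B_t$ and completes the induction.

Since $qj\ell$ is of order $N^{1/4}$, the constants $B_t$ for $t\ge k-\ell$ are smaller than every power of $1/N$. By (L1) and (L2),

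$$\sqrt{\mathrm{var}\,\eta_t}\le\sqrt{2n/j}+2B_t/j=O(N^{-1/4}).$$

Next, $\nabla^2\psi_t(x)$ is $q^{-2}$ times the difference between the covariances of the normalised $e^{\psi_{t-1}}\pi^x$ and of $\pi^x$. These laws can be coupled within $qB_{t-1}$, and the second has covariance at most $qI$. Hence

$$\|\nabla^2\psi_t\|\le2B_{t-1}/\sqrt q+B_{t-1}^2\to0,$$

and $\eta_t$ is strictly log-concave throughout the window.

*Step 3: location and the converse.* Now let $\delta(\tau)$ be arbitrary, and write $\mathrm{av}$ for the window average. Hold the data fixed. Let $X_t$ be the random walk with step covariance $qI$, started at $t_1=k-\ell$ from $\eta_{t_1}$. Then

$$1=\int\eta_k=\mathbf E_X\exp\sum_{t=t_1+1}^kf_t(X_t).$$

Fix $h\in\mathbf R^n$. Add the drift $(h-X_{t_1})/\ell'$ to each of the first $\ell'=\lceil\sqrt N\rceil$ steps. The new law has relative entropy $\mathbf E_X|h-X_{t_1}|^2/(2q\ell')=O(\sqrt N)$ with respect to the old one. Under the new law, $\mathrm{av}\,\tilde{\mathbf E}|X_t-h|^2=O(\ell'/\ell+q\ell)\to0$.

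Jensen's inequality gives $\mathrm{av}\,\tilde{\mathbf E}f_t(X_t)\le O(\sqrt N/\ell)$. Since $|\nabla f_t(x)|\le|x|+|u_t|+|v_t|$, the Cauchy–Schwarz inequality yields

$$\mathrm{av}\,f_t(h)\le o_P(1).$$

Apply this at $\pm h$ and use (5). By Lemma 1, the martingale differences $A_t-\mathbf E_tA_t$, stopped when $R_{t-1}>R$, have bounded variances, so their average is $o_P(1)$. The midpoint of the targets tends to zero uniformly in the window. The bound on $\mathbf E\Lambda$ in Lemma 1 therefore gives

$$\lambda(h)+\tfrac12\,\mathrm{av}\,|m(\eta_t)|^2\le C\,\mathrm{av}\,\mathrm{var}\,\eta_t+o_P(1).$$

Here $\eta_t^-$ has been replaced by $\eta_t$ in the averages, at a cost of $O(q+1/\ell)$. Taking $h=0$ completes (a). Taking $h$ with $\lambda(h)>0$ proves (b). ∎

## IX. APPENDIX D (PROOF OF PROPOSITION 5)

Constants in this appendix do not depend on the small parameter $r$. Write $p=P_D$, $g_0=g(\cdot|x_0)$, $N_t=\int D_t$ and $\hat g_t(z)=\int g(z|x)\eta_{t-1}(dx)$. Put

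$$\rho_z=\frac{pN_{t-1}\hat g_t(z)}{\kappa(z)+pN_{t-1}\hat g_t(z)} .$$

By (1), $N_t=(1-p)N_{t-1}+\sum_{z\in Z_t}\rho_z$ and $\eta_t=e^{f_t}\eta_{t-1}$, where now

$$f_t(x)=\log\Big[1+\sum_{z\in Z_t}\frac{\rho_z}{N_t}\Big(\frac{g(z|x)}{\hat g_t(z)}-1\Big)\Big].\tag{12}$$

The bracket is a convex combination of $1$ and the likelihood ratios, so $\|f_t\|_{C^3}\le C$. Hence $V_k=k^{-1}\log\eta_k$ is uniformly Lipschitz, and $\int e^{kV_k}=1$ gives $\limsup V_k(x_0)\le0$.

*Step 1: removing clutter.* Let $d_t$ and $\zeta_t$ be the numbers of target detections and clutter points. Put

$$\omega_t=\big[(1-p)\min(N_{t-1},M/p)+d_t\big]^{-1}.$$

Then $\omega_t\ge p/M$ and $d_t\omega_t\le1$. Define $\tilde f_t$ by summing in (12) over target detections only, with each weight $\rho_z/N_t$ replaced by $\omega_t$. Since $1-\rho_z\le Cr^2/N_{t-1}$,

$$\|f_t-\tilde f_t\|_{C^2}\le C\varepsilon_t,\qquad\varepsilon_t=\min\{1,\ \zeta_t+(N_{t-1}-M/p)_++r^2/N_{t-1}\}.$$

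We have $\limsup\langle\zeta\rangle_k\le Cr^2$ and $(N_t-M/p)_+\le(1-p)(N_{t-1}-M/p)_++\zeta_t$. So the first two terms in $\varepsilon_t$ have asymptotic average at most $Cr^2$.

For the third term, put $y_t=N_t^{-1/2}$. If $d_t\ge1$, then $N_t\ge\rho_z$ for a detection $z$, which gives $y_t\le1+Cry_{t-1}$. If $d_t=0$, which requires $p<1$, then $y_t\le(1-p)^{-1/2}y_{t-1}$. Thus $y_t\le1+\chi_ty_{t-1}$, where the $\chi_t$ are i.i.d. with

$$\mathbf E\chi_t\le Cr+(1-p)^{M-1/2}.$$

For small $r$ this mean is bounded away from one. The affine recursion with equality then converges to its stationary ergodic solution, so $\limsup\langle y\rangle_k\le C$. Since $\min(1,r^2y^2)\le ry$, we obtain $\limsup\langle\varepsilon\rangle_k\le Cr$.

*Step 2: the predicted likelihood.* Let $\mathbf E_t^0$ denote conditional expectation when the target measurements at scan $t$ are drawn from $g_0$. This changes their law by at most $Cr$ in total variation. Step 1, the martingale strong law and equicontinuity give

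$$\limsup_k\big\|V_k-\langle\mathbf E_t^0\tilde f_t\rangle_k\big\|_{C^2}\le Cr.\tag{13}$$

As in the relative entropy analysis of predictive recursion [10], concavity of the logarithm gives

$$\mathbf E_t^0\tilde f_t(x_0)\ge\mathbf E_t[d_t\omega_t]\,\mathrm{KL}(g_0\|\hat g_t)\ge p^2\,\mathrm{KL}(g_0\|\hat g_t).$$

Combining this with (13), $\limsup V_k(x_0)\le0$ and Pinsker's inequality yields

$$\limsup_k\big\langle\|\hat g_t-g_0\|_1\big\rangle_k\le C\sqrt r .$$

Replacing $\hat g_t$ by $g_0$ changes $\mathbf E_t^0\tilde f_t$ by at most $C\|\hat g_t-g_0\|_1$ in $C^2$. Therefore

$$\limsup_k\|V_k-\langle\lambda_t\rangle_k\|_{C^2}\le C\sqrt r,\tag{14}$$

where

$$\lambda_t(x)=\mathbf E_t^0\log(1+W_t(x)),\qquad W_t(x)=\omega_t\sum_{i=1}^{d_t}\Big(\frac{g(z_i|x)}{g_0(z_i)}-1\Big).$$

*Step 3: curvature.* The variable $W_t(x)$ is bounded, has mean zero and vanishes at $x_0$. Also $\mathbf E_t[d_t\omega_t^2]\ge p^3/M$. On the range of $W_t$ we have $\log(1+w)\le w-c_1w^2$ for some $c_1>0$. Hence

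$$\lambda_t(x)\le-\frac{c_1p^3}M\int\Big(\frac{g(z|x)}{g_0(z)}-1\Big)^2g_0(z)\,dz,$$

and direct differentiation gives

$$\nabla^2\lambda_t(x_0)=-\mathbf E_t[d_t\omega_t^2]\,\mathcal I\preceq-\frac{p^3}M\,\mathcal I .$$

The integral is continuous in $x$ and positive for $x\ne x_0$, and the third derivatives of $\lambda_t$ are bounded. So there are $r_0,c_2>0$, independent of $t$ and $r$, such that $\nabla^2\lambda_t\preceq-c_2I$ on $B(x_0,r_0)\subset E_s$ and $\lambda_t\le-c_2$ outside this ball.

Choose $r$ so that the right side of (14) is less than $c_2/2$. For large $k$, $\nabla^2\log\eta_k\preceq-\frac12c_2kI$ on the ball, and $\eta_k\le e^{-c_2k/2}$ outside it. The covariance bound in (L1) also holds on convex domains, and gives $\mathrm{var}\,\eta_k=O(1/k)$. ∎

## REFERENCES

[1] Mahler R., "Multitarget Bayes filtering via first-order multitarget moments," *IEEE Trans. AES*, Vol. 39, No. 4, pp. 1152–1178, 2003.

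[2] Vo B.-N., Singh S., and Doucet A., "Sequential Monte Carlo methods for multi-target filtering with random finite sets," *IEEE Trans. AES*, Vol. 41, No. 4, pp. 1224–1245, 2005.

[3] Johansen A. M., Singh S., Doucet A., and Vo B.-N., "Convergence of the SMC implementation of the PHD filter," *Methodol. Comput. Appl. Probab.*, Vol. 8, pp. 265–291, 2006.

[4] Caron F., Del Moral P., Pace M., and Vo B.-N., "On the stability and the approximation of branching distribution flows, with applications to nonlinear multiple target filtering," arXiv:1009.1845, 2010.

[5] Fitzgerald R. J., "Track biases and coalescence with probabilistic data association," *IEEE Trans. AES*, Vol. 21, No. 6, pp. 822–825, 1985.

[6] Kropfreiter T., Meyer F., Crouse D. F., Coraluppi S., Hlawatsch F., and Willett P., "Track coalescence and repulsion in multitarget tracking: An analysis of MHT, JPDA, and belief propagation methods," *IEEE Open J. Signal Processing*, Vol. 5, 2024.

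[7] Yazdian-Dehkordi M., Azimifar Z., and Masnadi-Shirazi M. A., "Penalized Gaussian mixture probability hypothesis density filter for multiple target tracking," *Signal Processing*, Vol. 92, No. 5, 2012.

[8] Mahler R., *Statistical Multisource-Multitarget Information Fusion*, Artech House, 2007.

[9] Streit R. L., "PHD intensity filtering is one step of a MAP estimation algorithm for positron emission tomography," *Proc. Int'l Conf. on Information Fusion*, 2009.

[10] Tokdar S. T., Martin R., and Ghosh J. K., "Consistency of a recursive estimate of mixing distributions," *Ann. Statist.*, Vol. 37, pp. 2502–2522, 2009.

[11] Daskalakis C., Tzamos C., and Zampetakis M., "Ten steps of EM suffice for mixtures of two Gaussians," arXiv:1609.00368, 2016.

[12] Rose K., Gurewitz E., and Fox G. C., "Statistical mechanics and phase transitions in clustering," *Phys. Rev. Lett.*, Vol. 65, pp. 945–948, 1990.

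[13] Vo B.-N., and Ma W.-K., "The Gaussian mixture probability hypothesis density filter," *IEEE Trans. Signal Processing*, Vol. 54, No. 11, pp. 4091–4104, 2006.

[14] Brascamp H. J., and Lieb E. H., "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, Vol. 22, pp. 366–389, 1976.

[15] Khudiakova K. A., Maas J., and Pedrotti F., "$L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model," arXiv:2402.04151, 2024.

[16] Calvez V., Poyato D., and Santambrogio F., "Uniform contractivity of the Fisher infinitesimal model with strongly convex selection," preprint, 2023.
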